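# GRADIENT SAMPLING ON ALGEBRAIC VARIETIES: BOULIGAND CRITICAL CLUSTER POINTS AND EVALUATION COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient sampling method is presented for minimizing a locally Lipschitz function on a closed subset of $\mathbb R^n$ whose metric projection is available. With probability one, Clarke's directional derivative at every cluster point is nonnegative on the whole Bouligand tangent cone. On real algebraic varieties this strengthens the criticality on a stratum that Hosseini and Uschmajew obtained for their method, and it requires no continuous differentiability.

For a Lipschitz function that is bounded below on a variety of dimension $d\ge2$, a point that is critical up to a tolerance $\delta$ at all dyadic radii in $[\varepsilon,1]$ is found with $O(\varepsilon^{-1}\delta^{-1-d/2})$ expected function and gradient evaluations, up to logarithms. Projections are not counted, and the constant depends on the variety. For convex functions with a minimizer at bounded distance, a variant needs $O(\delta^{-d/2})$ evaluations up to logarithms. An example shows that this exponent is optimal when $\varepsilon\le\delta^2$. For $M\times N$ matrices of rank at most $r<M\le N$, an explicit version replaces $d/2$ in the first bound by $r(M-r)+2$, uniformly in $N$. If $N$ is large and $\varepsilon\le\delta^2$, every method needs at least of order $\delta^{-r(M-r)}$ evaluations.

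*Key words and phrases.* Lipschitz function, gradient sampling, Bouligand tangent cone, algebraic varieties, low-rank matrices, oracle complexity.

## 1. Introduction

The subject of this paper is the problem
$$\min_{x\in\mathcal M}f(x),\tag{1.1}$$
with a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ and a nonempty closed set $\mathcal M\subseteq\mathbb R^n$. Our main interest is in real algebraic varieties, and particularly in their singular points, where the Bouligand tangent cone $T^B_{\mathcal M}(x)$ need not be convex.

Hosseini and Uschmajew [14] extended the gradient sampling method of [6, 15] to varieties by working in a linear subspace of this cone. They assume that $f$ is continuously differentiable on an open set of full measure, both in $\mathbb R^n$ and in $\mathcal M$. Their main result [14, Theorem 3.3] states that, with probability one, cluster points are critical relative to a limit of the chosen subspaces. If these subspaces contain the tangent spaces of the strata, cluster points are therefore critical on their own stratum.

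Such a point may still have descent directions in the Bouligand cone (Example 2.2), and the computation of these directions is left open in [14]. The condition that accounts for all tangent directions is
$$f^\circ(x;\xi)\ge0\qquad\text{for all }\xi\in T^B_{\mathcal M}(x),\tag{1.2}$$
where $f^\circ$ is Clarke's directional derivative. We call a point $x\in\mathcal M$ satisfying (1.2) *B-critical*.

For smooth $f$, the obstacle to (1.2) was described in [16], and first-order methods that overcome it are known [18, 19]. For nonsmooth $f$, dimension-free complexity bounds exist without constraints [9, 10, 22] and with convex constraints [7]. On convex sets, Greenstein and Hallak [12] obtain the stronger property of directional stationarity, for directionally differentiable $f$, by adding a random exploration step. More generally, sufficiently dense random search yields strong asymptotic statements [21]. The cost of reaching (1.2) is thus an essential part of the question. We know of no earlier gradient method with a complexity bound for (1.2) for general Lipschitz functions on singular varieties.

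Our main result, Theorem 3.1, concerns a new gradient sampling algorithm that uses no stratification. For every closed $\mathcal M$ and every locally Lipschitz $f$, all its cluster points are B-critical with probability one. Suppose further that $\mathcal M$ is a variety of dimension $d\ge2$, that $f$ is $1$-Lipschitz, and that $f(x_0)-\inf_{\mathcal M}f\le\Delta$. Then an approximately critical point, in the sense of Sec. 2.2, is found with
$$C\Big(1+\frac{\Delta}{\varepsilon\delta}\Big)\delta^{-d/2}$$
expected evaluations, up to logarithms, where $C$ depends on $\mathcal M$. Searching a net of trial points by function values would put $\delta^{-d}$ in place of $\delta^{-d/2}$. The exponent is halved because one gradient, sampled on the way to a random trial point, rules out many other trial points. For convex $f$ we determine the worst-case exponent exactly (Theorems 3.7 and 5.1).

These bounds count evaluations of $f$ and $\nabla f$ only, and on a general set the algorithm performs many more projections. That overhead is avoided for the application considered in [14], the varieties
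$$\mathcal M_{\le r}=\{X\in\mathbb R^{M\times N}:\operatorname{rank}X\le r\},\qquad 1\le r<M\le N.$$
Here we give an explicit version whose evaluation count is independent of $N$ and exponential in $r(M-r)$. We prove that exponential dependence on $r(M-r)$ cannot be avoided, even for convex $f$.

**Outline.** Section 2 introduces the criticality measure. Section 3 contains the algorithm and its analysis. Section 4 treats low-rank matrices, and Section 5 gives the lower bounds.

## 2. Prerequisites

We write $B$ for the closed Euclidean unit ball and $P_{\mathcal M}(z)$ for a nearest point to $z$ in $\mathcal M$. Matrices carry the Frobenius norm. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. All selections made in algorithms are understood to be measurable.

### 2.1. Unconstrained optimization

The following facts can be found in, or follow directly from, [8]. The Clarke subdifferential $\partial f(x)$ has support function $f^\circ(x;\cdot)$, and it contains $\nabla f(x)$ whenever this gradient exists. The Goldstein subdifferential and its support function are
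$$\partial_\varepsilon f(x)=\operatorname{conv}\bigcup_{z\in x+\varepsilon B}\partial f(z),\qquad f^\circ_\varepsilon(x;\xi)=\max_{v\in\partial_\varepsilon f(x)}\langle v,\xi\rangle .$$
These sets are compact and decrease to $\partial f(x)$ as $\varepsilon\downarrow0$. Lebourg's mean value theorem gives
$$f(y)-f(x)\le f^\circ_\varepsilon(x;y-x)\qquad\text{if }\|y-x\|\le\varepsilon.\tag{2.1}$$

### 2.2. Constrained optimization

The cone $T^B_{\mathcal M}(x)$ consists of all limits of $(y_i-x)/t_i$ with $y_i\in\mathcal M$ and $t_i\downarrow0$. Since $f$ is locally Lipschitz, every local minimizer of (1.1) is B-critical. Let $N_{\mathcal M}(x)$ denote the limiting normal cone [20].

**Proposition 2.1.** *If $x$ is B-critical, then $0\in\partial f(x)+N_{\mathcal M}(x)$, and $0\in\partial f(x)+T^\circ$ for every closed convex cone $T\subseteq T^B_{\mathcal M}(x)$ with polar $T^\circ$. In particular, $0\in\partial f(x)+(T_{\mathcal M_s}(x))^\perp$ for every smooth stratum $\mathcal M_s\subseteq\mathcal M$ through $x$.*

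*Proof.* The finite convex function $f^\circ(x;\cdot)$ has subdifferential $\partial f(x)$ at the origin. The origin minimizes it on every closed cone $T\subseteq T^B_{\mathcal M}(x)$. The optimality condition [20, Theorem 8.15] therefore gives $0\in\partial f(x)+N_T(0)$. If $T$ is convex, then $N_T(0)=T^\circ$. If $T=T^B_{\mathcal M}(x)$, then $N_T(0)\subseteq N_{\mathcal M}(x)$ by [20, Proposition 6.27(a)]. □

**Example 2.2.** Let $\mathcal M=\{(a,b)\in\mathbb R^2:ab=0\}$ and $f(a,b)=a^2+(b-1)^2$. Start [14, Algorithm 1] at $(1/3,0)$, with the metric projection as retraction and backtracking factor $1/2$. Each step has direction $\pm(1,0)$ and dyadic length. Hence the iterates never hit the origin and never leave the first axis. No point of that axis is B-critical.

To measure the failure of (1.2), define for $x\in\mathcal M$ and $\rho>0$
$$K(x,\rho)=\{u\in B:x+\rho u\in\mathcal M\},\qquad \chi_\rho(x)=-\min_{u\in K(x,\rho)}f^\circ_{2\rho}(x;u)\ge0 .$$
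For $\mathcal M=\mathbb R^n$, this is the distance from the origin to $\partial_{2\rho}f(x)$. For convex $\mathcal M$, it is a normalized local Frank–Wolfe gap of the kind used in [7]. By (2.1), it vanishes at global minimizers.

For dyadic $\varepsilon$, we call $x\in\mathcal M$ *$(\varepsilon,\delta)$-critical* if
$$\chi_\rho(x)\le\delta\qquad\text{for all dyadic }\rho\in[\varepsilon,1].$$
The larger radii allow this test to detect branches of $\mathcal M$ that pass near $x$ but not through it. They may also exclude some local minimizers. The top radius $1$ is a normalization and can be changed by rescaling.

**Proposition 2.3.** *Let $x_\ell\in\mathcal M$ converge to $\bar x$, and let $\chi_\rho(x_\ell)\to0$ for every dyadic $\rho$. Then $\bar x$ is B-critical.*

*Proof.* Let $\xi\in T^B_{\mathcal M}(\bar x)$ be a unit vector. Choose $y_i\in\mathcal M$ with $0<t_i=\|y_i-\bar x\|\le1/2$, $t_i\to0$ and $\xi_i=(y_i-\bar x)/t_i\to\xi$. Fix $i$ and a dyadic $\rho\in(t_i,2t_i]$. For large $\ell$ we have $(y_i-x_\ell)/\rho\in K(x_\ell,\rho)$ and $\partial_{2\rho}f(x_\ell)\subseteq\partial_{5t_i}f(\bar x)$. Thus
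$$f^\circ_{5t_i}(\bar x;y_i-x_\ell)\ge-\rho\chi_\rho(x_\ell).$$
Letting $\ell\to\infty$ gives $f^\circ_{5t_i}(\bar x;\xi_i)\ge0$. Letting $i\to\infty$ gives $f^\circ(\bar x;\xi)\ge0$. □

## 3. A gradient sampling algorithm

### 3.1. Assumptions and ingredients

The algorithm needs $P_{\mathcal M}$, values of $f$, and gradients at points of differentiability. The complexity bounds refer to the following condition.

**(A)** *The closed set $\mathcal M$ lies in a semialgebraic set $\mathcal A\subseteq\mathbb R^n$ of dimension at most $d$, where $d\ge2$.*

For a variety we take $\mathcal A=\mathcal M$. Every closed set satisfies (A) with $\mathcal A=\mathbb R^n$ and $d=\max(n,2)$. In this section, $C$ and $H$ denote constants that depend only on $n$, $d$, and the number and degrees of the polynomials describing $\mathcal A$.

Fix $x\in\mathcal M$, a dyadic $\rho$, and $\delta\in(0,1/2]$. Let $L\ge1$ be a Lipschitz constant of $f$ on $x+3B$, and put
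$$F(u)=\frac{f(x+\rho u)-f(x)}{\rho}.$$
The algorithm does not need to know $L$, $d$ or $\mathcal A$.

3.1.1. *Trial points.* Let
$$Y=\Big\{\frac{P_{\mathcal M}(x+\rho\zeta)-x}{\rho}:\ \zeta\in\frac{\delta}{\sqrt n}\mathbb Z^n\cap\frac54B\Big\}\cap\frac32B .$$
Then $0\in Y$ and $|Y|\le(3\sqrt n/\delta)^n$. Every $w\in K(x,\rho)$ lies within $\delta/2$ of one of the grid points $\zeta$, and the rescaled projection moves that point by at most $\delta/2$. Hence $w$ lies within $\delta$ of $Y$.

3.1.2. *Gradient samples.* Let $u\in\frac32B$ and $k\ge1$. Draw $\tau\in[0,1]$ and $\omega\in B$ uniformly, independently of each other and of the past. We call
$$v=\nabla f\big(x+\rho(\tau u+2^{-k}\omega)\big)$$
a *$k$-sample along $u$*. Sampling on a segment is taken from [22], and its random perturbation from [10].

### 3.2. The minimization algorithm

**Algorithm 1** (outer iteration). *Input:* $x_0\in\mathcal M$, dyadic $\varepsilon_0$, and $\delta_0\in(0,1/2]$. For $\ell=0,1,2,\dots$:

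1. For every dyadic $\rho\in[\varepsilon_\ell,1]$, compute $y_\rho=\mathrm{Step}(x_\ell,\rho,\delta_\ell)$.
2. Choose any $x_{\ell+1}\in\mathcal M$ with $f(x_{\ell+1})\le\min_\rho f(y_\rho)$, for instance the best $y_\rho$.
3. If $f(x_\ell)-f(x_{\ell+1})\le\varepsilon_\ell\delta_\ell$, set $(\varepsilon_{\ell+1},\delta_{\ell+1})=(\varepsilon_\ell/2,\delta_\ell/2)$. Otherwise keep both parameters.

**Algorithm 2** ($\mathrm{Step}(x,\rho,\delta)$). Set $S=Y$ and $\hat u=0$. For $k=1,2,\dots$:

1. Draw $u$ uniformly from $S$. If $F(u)<F(\hat u)$, set $\hat u=u$.
2. Draw a $k$-sample $v$ along $u$.
3. Delete from $S$ all $w$ with $\langle v,w\rangle\ge F(\hat u)-\delta$.
4. If $S=\emptyset$, return $y=x+\rho\hat u$.

Each pass of Algorithm 2 evaluates one function value and one gradient.

### 3.3. Convergence result

**Theorem 3.1.** *Let $\mathcal M$ be closed and $f$ locally Lipschitz.*

(i) *With probability one, every iteration of Algorithm 1 is well defined and finite, either $f(x_\ell)\downarrow-\infty$ or $\varepsilon_\ell,\delta_\ell\downarrow0$, and every cluster point of $(x_\ell)$ is B-critical.*

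(ii) *Assume also that (A) holds, that $f$ is $1$-Lipschitz, and that $f(x_0)-\inf_{\mathcal M}f\le\Delta<\infty$. Write $\varepsilon=\varepsilon_0$ and $\delta=\delta_0$, and let $\ell^*$ be the first iteration in which the parameters are halved. With probability one, $\ell^*\le\Delta/(\varepsilon\delta)$ and $x_{\ell^*}$ is $(\varepsilon,3\delta)$-critical. The expected number of evaluations made by Algorithm 2 in iterations $0,\dots,\ell^*$ is at most*
$$C\Big(1+\frac{\Delta}{\varepsilon\delta}\Big)\,\delta^{-d/2}\,\log\frac2\varepsilon\,\log^2\frac1\delta .$$

*Remark 3.2.* By Proposition 2.1, cluster points are critical on their stratum, as in [14], and they also satisfy $0\in\partial f(\bar x)+N_{\mathcal M}(\bar x)$. Line 2 of Algorithm 1 allows finitely many iterations of any feasible descent method, such as that of [14], to be inserted at their own cost. Other Lipschitz constants in (ii) are handled by scaling $f$.

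The proof rests on three lemmas. The first describes a single sample.

**Lemma 3.3.** *With probability one, a $k$-sample $v$ along $u$ exists and belongs to $\partial_{2\rho}f(x)$. Moreover,*
$$\mathbb E\langle v,u\rangle\ge F(u)-2^{1-k}L .$$

*Proof.* The sample point lies in $x+2\rho B$ and has a density, so Rademacher's theorem gives the first claim. By Fubini's theorem and absolute continuity on lines, for almost every $\omega$ the mean of $\langle v,u\rangle$ over $\tau$ equals $F(u+2^{-k}\omega)-F(2^{-k}\omega)$. Now use $F(0)=0$ and the Lipschitz bound. □

For the second lemma we need the algebraic lemma of Yomdin and Gromov [13, 4] in the following form.

> A semialgebraic subset of $[0,1]^n$ of dimension at most $d$ is covered by the images of at most $m_0$ maps of class $C^2$ from $(0,1)^d$ to $\mathbb R^n$, whose components have first and second partial derivatives bounded by one. The number $m_0$ depends only on $n$, $d$, and the number and degrees of the polynomials describing the set.

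We combine it with the argument behind Dudley's approximation of convex bodies by polytopes [11].

**Lemma 3.4.** *Assume (A). Let $x\in\mathcal M$, $\rho>0$ and $s\in(0,4]$. Every nonempty finite family $\mathcal F$ of $1$-Lipschitz affine functions on $\mathbb R^n$ has a subfamily $\mathcal F'$ of at most $Hs^{-d/2}$ members such that*
$$\max_{a\in\mathcal F'}a(u)\ge\max_{a\in\mathcal F}a(u)-s\qquad\text{whenever }u\in\tfrac32B\text{ and }x+\rho u\in\mathcal M .$$

*Proof.* Consider the set $\{u\in\frac32B:x+\rho u\in\mathcal A\}$. The number and degrees of the polynomials describing it do not depend on $x$ and $\rho$. After rescaling the cube, the algebraic lemma covers it by at most $m_0$ charts. It suffices to treat one chart $\phi$.

There is $\kappa=\kappa(n,d)$ such that the gradient and Hessian of $a\circ\phi$ have norm at most $\kappa$ for all $a\in\mathcal F$. Thus the functions
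$$\hat a(t)=a(\phi(t))+\tfrac\kappa2\|t\|^2$$
are convex on $(0,1)^d$. For each $t$, choose $a_t\in\mathcal F$ maximal at $\phi(t)$, and let $p_t$ be the gradient of $\hat a_t$ at $t$. By convexity and $\hat a_{t'}(t)\le\hat a_t(t)$,
$$\begin{aligned}a_{t'}(\phi(t'))-a_t(\phi(t'))&=\hat a_{t'}(t')-\hat a_t(t')\\&\le\langle p_{t'}-p_t,t'-t\rangle\le\tfrac14\|(t'+p_{t'})-(t+p_t)\|^2 .\end{aligned}$$
The points $t+p_t$ lie in a ball of $\mathbb R^d$ whose radius depends only on $n$ and $d$. A maximal $\sqrt s$-separated subset of them has at most $Cs^{-d/2}$ elements. Keep one function $a_t$ for each of its elements. By the displayed inequality, these functions have the required property on the image of $\phi$. □

The third lemma says that most points of a finite subset of $\mathcal M$ are good places to cut. It takes the role played by centerpoints in [3], and its proof is a cap covering argument in the spirit of [2].

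**Lemma 3.5.** *Assume (A), and let $x\in\mathcal M$ and $\rho>0$. Let $S\subseteq\frac32B$ be finite and nonempty with $x+\rho S\subseteq\mathcal M$, and let $\mu$ be the uniform distribution on $S$. Let $\eta\in(0,1]$ and $J=\lceil\log_2(4/\eta)\rceil$. Then at least half of the points $u\in S$ satisfy*
$$\mu\{w:\langle v,w-u\rangle\ge-s\}\ge\frac{\eta^{d/2-1}}{4HJ}\,s\qquad\text{for all }v\in B,\ s\in[\eta,4).\tag{3.1}$$

*Proof.* For $0\le j<J$, put $s_j=2^j\eta<4$ and $\alpha_j=s_j^{d/2}/(2HJ)$. Call $u\in S$ *$j$-bad* if there is $v_u\in B$ such that $a_u(w)=\langle v_u,w-u\rangle$ satisfies $\mu\{a_u\ge-s_j\}<\alpha_j$.

The maximum of the functions $a_u$, taken over the $j$-bad points $u$, is nonnegative at each $j$-bad point. By Lemma 3.4, these points are therefore covered by at most $Hs_j^{-d/2}$ of the sets $\{a_u\ge-s_j\}$. Their total measure is at most $1/(2J)$.

Consequently, at least half of the points are not $j$-bad for any $j$. For such a point and $s_j\le s<2s_j$, the left side of (3.1) is at least $\alpha_j$. Since $d\ge2$, we have $s_j^{d/2}\ge\eta^{d/2-1}s/2$, which gives (3.1). □

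The bound (3.1) is linear in $s$. This allows us to use Lemma 3.3, which controls only the mean of a sample.

**Theorem 3.6.** *Assume (A). With probability one, Algorithm 2 terminates and returns $y\in\mathcal M$ with*
$$f(y)\le f(x)\qquad\text{and}\qquad\chi_\rho(x)\le\frac{f(x)-f(y)}{\rho}+(1+L)\delta.\tag{3.2}$$
*The expected number of passes is at most $C(L/\delta)^{d/2}\log^2(L/\delta)$.*

*Proof.* The value $F(\hat u)$ starts at zero and never increases. Suppose that the algorithm has terminated, and let $w\in K(x,\rho)$. Some $w'\in Y$ with $\|w-w'\|\le\delta$ was deleted by a sample $v\in\partial_{2\rho}f(x)$. For the final $\hat u$, it follows that
$$f^\circ_{2\rho}(x;w)\ge\langle v,w'\rangle-L\delta\ge F(\hat u)-(1+L)\delta .$$
This proves (3.2).

To count the passes, put $\eta=\delta/(4L)$ and take $J$ as in Lemma 3.5. Consider a pass $k>J$, conditionally on the past, and define
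$$s=\frac{\langle v,u\rangle-F(u)+\delta}{L}<4 .$$
Since $F(\hat u)\le F(u)$, this pass deletes every $w\in S$ with $\langle v/L,w-u\rangle\ge-s$. Lemma 3.3 and $2^{-k}\le\eta$ give $\mathbb E[s\mid u]\ge2\eta$. Hence
$$\mathbb E\big[s\,\mathbf 1_{\{s\ge\eta\}}\mid u\big]\ge\eta .$$
With probability at least $1/2$, the point $u$ satisfies (3.1). The expected fraction of $S$ that is deleted is therefore at least
$$p=\frac{\eta^{d/2}}{8HJ}.$$

After $J+i$ passes we have $\mathbb P(S\ne\emptyset)\le\mathbb E|S|\le|Y|(1-p)^i$. Summing the bounds $\min\{1,|Y|(1-p)^i\}$ shows that the expected number of passes is at most $J+1+(1+\log|Y|)/p$. Finally, $\log|Y|\le n\log(3\sqrt n/\delta)$. □

*Proof of Theorem 3.1.* Every closed set satisfies (A) for some $d$. Thus, with probability one, all of the countably many calls of Algorithm 2 terminate and satisfy (3.2). We argue on this event. The sequence $f(x_\ell)$ is nonincreasing, and
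$$\chi_\rho(x_\ell)\le\frac{f(x_\ell)-f(x_{\ell+1})}{\rho}+(1+L)\delta_\ell\qquad\text{for dyadic }\rho\ge\varepsilon_\ell,\tag{3.3}$$
where $L\ge1$ is any Lipschitz constant on $x_\ell+3B$.

If $f(x_\ell)\downarrow-\infty$, there is no cluster point. Otherwise $f(x_\ell)-f(x_{\ell+1})\to0$, so the parameters are halved infinitely often. Along a convergent subsequence, one constant $L$ serves in (3.3). Hence $\chi_\rho(x_\ell)\to0$ along that subsequence for every dyadic $\rho$, and Proposition 2.3 proves (i).

In (ii), each iteration before $\ell^*$ decreases $f$ by more than $\varepsilon\delta$, so $\ell^*\le\Delta/(\varepsilon\delta)$. At $\ell^*$, inequality (3.3) with $L=1$ gives $\chi_\rho(x_{\ell^*})\le3\delta$ for all dyadic $\rho\ge\varepsilon$. Each of these iterations makes $\log_2(2/\varepsilon)$ calls, and Theorem 3.6 bounds the conditional expected cost of each call. □

### 3.4. Convex cost functions

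For convex $f$, such as the $\ell_1$ error minimized in [14], the factor $1/(\varepsilon\delta)$ can be removed. We use a finite version of the perturbation scheme of Borwein and Preiss [5].

**Theorem 3.7.** *Assume (A). Let $f$ be convex and $1$-Lipschitz, with a global minimizer on $\mathcal M$ within a known distance $R\ge1$ of $x_0\in\mathcal M$. Let $\varepsilon$ be dyadic, $\delta\in(0,1/2]$, and $I=1+\lceil\log_2(R/\varepsilon)\rceil$. Then an $(\varepsilon,\delta)$-critical point can be found with an expected number of at most*
$$CI(I/\delta)^{d/2}\log^2(I/\delta)$$
*evaluations of $f$ and a subgradient.*

*Proof.* Let $g$ be convex and $2$-Lipschitz. Run Algorithm 2 for $g$, with any radius $\rho>0$ and tolerance $\delta'\le1/2$, but with two changes: take $v\in\partial g(x+\rho u)$, and delete the points $w$ with $\langle v,w-u\rangle\ge-\delta'$.

A deleted point satisfies $g(x+\rho w)\ge g(x+\rho u)-\delta'\rho$. By Sec. 3.1.1, the value at the output therefore exceeds the minimum of $g$ on $\mathcal M\cap(x+\rho B)$ by at most $3\delta'\rho$. Lemma 3.5 with $s=\eta=\delta'/2$, followed by the count in Theorem 3.6, bounds the expected number of passes by $C\delta'^{-d/2}\log^2(1/\delta')$.

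Now put $a=\delta/I$, $R_j=2^{-j}R$ and $g_0=f$. Suppose that $j<I$ and that $g_j$ has a global minimizer on $\mathcal M$ in $x_j+R_jB$. The above procedure, with $\delta'=a/6$, finds $x_{j+1}\in\mathcal M$ with
$$g_j(x_{j+1})\le\min_{\mathcal M}g_j+aR_{j+1}.\tag{3.4}$$
Set $g_{j+1}=g_j+a\|\cdot-x_{j+1}\|$, which is convex and $2$-Lipschitz. By (3.4), $g_{j+1}(y)>g_{j+1}(x_{j+1})$ for all $y\in\mathcal M$ outside $x_{j+1}+R_{j+1}B$. So the induction continues.

For $\rho\ge\varepsilon\ge R_I$ and $y\in\mathcal M\cap(x_I+\rho B)$, inequality (3.4) with $j=I-1$ gives
$$f(y)-f(x_I)\ge-(I-1)a\rho-aR_I\ge-\delta\rho .$$
By (2.1), $\chi_\rho(x_I)\le\delta$. □

## 4. Low-rank matrix varieties

Let $\mathcal M=\mathcal M_{\le r}$ with $1\le r<M\le N$, and put
$$q=r(M-r).$$
As in [14], we now work in linear subspaces. Ours lie in the variety itself, so no retraction is needed.

### 4.1. Linear subspaces near a given matrix

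**Lemma 4.1.** *Let $A\in\mathcal M_{\le r}$ and $\delta\in(0,1/2]$. From an SVD of $A$ one can list at most $(40r^2\sqrt M/\delta)^q$ linear subspaces of $\mathcal M_{\le r}$ such that every $Z\in\mathcal M_{\le r}$ with $\|Z-A\|\le1$ lies within $\delta$ of one of them.*

*Proof.* After an orthogonal transformation from the left, the rows of $A$ are orthogonal, with norms $\sigma_1\ge\dots\ge\sigma_M$. Let $s\le r$ be the number of indices with $\sigma_j>2$. The rows of $Z$ satisfy $\|Z_j\|\le1+\sigma_j$. For $c\in\mathbb R^s$,
$$\Big\|\sum_{j\le s}c_jZ_j\Big\|\ge\Big(\sum_{j\le s}c_j^2\sigma_j^2\Big)^{1/2}-\|c\|\ge\frac12\Big(\sum_{j\le s}c_j^2\sigma_j^2\Big)^{1/2}.\tag{4.1}$$
In particular, the first $s$ rows are independent. Complete them by further rows to a basis $(Z_j)_{j\in I}$ of the row space, choosing a completion of maximal volume. Write
$$Z_i=\sum_{j\in I}c_{ij}Z_j\qquad(i\notin I).\tag{4.2}$$
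Cramer's rule gives $|c_{ij}|\le1$ for $j>s$. If $|I|<r$, enlarge $I$ to $r$ elements, using zero coefficients.

Rows with index greater than $s$ have norm at most $3$. If $s\ge1$, it follows that $\|\sum_{j\le s}c_{ij}Z_j\|\le3r$, and (4.1) gives $|c_{ij}|\sigma_j\le6r$ for $j\le s$. In all cases,
$$|c_{ij}|(1+\sigma_j)\le9r .$$
Round each number $c_{ij}(1+\sigma_j)$ toward zero to a multiple of $h=\delta/(r\sqrt M)$, and redefine the rows outside $I$ by (4.2) with the rounded coefficients. Each row changes by at most $rh$, so $Z$ changes by at most $\delta$.

For fixed $I$ and fixed coefficients, (4.2) defines a linear subspace of $\mathcal M_{\le r}$. Each of the $q$ rounded coefficients takes at most $20r^2\sqrt M/\delta$ values. There are $\binom Mr\le2^{M-1}\le2^q$ choices of $I$. □

### 4.2. An explicit step

On each subspace we run online gradient descent with sampled gradients, as is done in [9] without constraints and in [7] on convex sets.

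**Algorithm 3** ($\mathrm{Step}(X,\rho,\delta)$ on $\mathcal M_{\le r}$). Apply Lemma 4.1 to $A=X/\rho$. For each listed subspace $\mathcal L$ such that $E=(\mathcal L-A)\cap\frac32B$ is nonempty:

1. Starting from $u_1=P_E(0)$, draw a $k$-sample $v_k$ along $u_k$ and set $u_{k+1}=P_E(u_k-v_k/\sqrt k)$, for $k=1,2,\dots$.
2. Stop at the first $\nu$ with
$$\min_{w\in E}\Big\langle\frac1\nu\sum_{k\le\nu}v_k,w\Big\rangle\ge\min_{k\le\nu}F(u_k)-\delta.\tag{4.3}$$

Return $X+\rho\hat u$, where $\hat u$ minimizes $F$ among $0$ and all evaluated points.

Each $E$ is a ball in an affine space. Hence $P_E$ and the minimum in (4.3) have closed forms, and the arithmetic per subspace and per pass is polynomial in $M$ and $N$.

**Theorem 4.2.** *On $\mathcal M_{\le r}$, Theorem 3.1 remains true when Algorithm 3 replaces Algorithm 2. The bound in part (ii) becomes*
$$C_0\Big(1+\frac\Delta{\varepsilon\delta}\Big)\,\delta^{-2}\Big(\frac{40r^2\sqrt M}{\delta}\Big)^{r(M-r)}\log\frac2\varepsilon ,$$
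*with an absolute constant $C_0$.*

*Proof.* Every point of $K(X,\rho)$ lies within $\delta$ of one of the sets $E$. The average in (4.3) belongs to $\partial_{2\rho}f(X)$. Thus (3.2) follows as in Theorem 3.6, and it remains to bound the stopping time for one set $E$.

Let the recursion run indefinitely. For step sizes $k^{-1/2}$, a convex set of diameter $D$, and vectors of norm at most $L$, Zinkevich's bound [23, Theorem 1] gives
$$\sum_{k\le\nu}\langle v_k,u_k-w\rangle\le(D^2/2+L^2)\sqrt\nu\qquad\text{for all }w\in E .$$
Here $D\le3$. So if (4.3) fails at $\nu$, then
$$\sum_{k\le\nu}\big(F(u_k)-\langle v_k,u_k\rangle\big)>\delta\nu-6L^2\sqrt\nu .$$
The summands have modulus at most $3L$. By Lemma 3.3, their conditional means add up to at most $2L$. For $\nu\ge256L^4/\delta^2$, failure therefore requires a martingale with increments bounded by $6L$ to exceed $\delta\nu/2$. By Azuma's inequality, this has probability at most $\exp(-\delta^2\nu/(288L^2))$.

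The expected stopping time is thus $O(L^4/\delta^2)$, and the proof of Theorem 3.1 applies. □

## 5. Lower bounds

Let $0\in\mathcal M$. Call $f$ *admissible* if it is convex and $1$-Lipschitz, has a global minimizer on $\mathcal M$ in $6B$, and satisfies $f(0)-\min_{\mathcal M}f\le1$. An *oracle* returns $f(z)$ and some subgradient at any requested point $z\in\mathbb R^n$. A method may know $\mathcal M$ completely and perform arbitrary computations between calls.

**Theorem 5.1.** *Let $\varepsilon\le\delta^2$ be dyadic. Suppose that a randomized method makes at most $\nu$ oracle calls and, for every admissible $f$ and every oracle, returns an $(\varepsilon,\delta)$-critical point with probability greater than $1/2$.*

(i) *For every $d\ge2$ there is a real algebraic variety of dimension $d$ on which $\nu\ge c_d\,\delta^{-d/2}$ whenever $\delta\le c_d$.*

(ii) *On $\mathcal M_{\le r}$, $\nu\ge(c/(M\delta))^{r(M-r)/2}$ whenever $\delta\le c/M$.*

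(iii) *On $\mathcal M_{\le r}$, $\nu\ge c_M\,\delta^{-r(M-r)}$ whenever $\delta\le c_M$ and $N$ is sufficiently large in terms of $M$ and $\delta$.*

*The positive constants depend only on their subscripts.*

By Markov's inequality, our upper bounds also hold in this model, up to a constant factor. Part (i) thus matches Theorem 3.7 up to logarithms. For $\varepsilon$ of order $\delta^2$, the exponents in Theorems 3.1 and 4.2 exceed those in (i) and (iii) by $3$ and $5$, respectively, whatever the dimension.

The proof is an indistinguishability argument of the classical kind [17]. Related constructions for convex functions on nonconvex sets appear in [3].

**Lemma 5.2.** *Let $\mathcal C\subseteq B$ be compact, with support function $\psi$. Let $y_1,\dots,y_m\in\mathcal M\cap\frac12B$ with $m\ge4$, and let $\eta\in(0,1]$ and $\kappa\ge1$. Assume:*

(a) *$\psi\ge0$ on $\mathcal M$.*

(b) *Each $v\in\mathcal C$ satisfies $\langle v,y_i\rangle\le-\eta$ for all indices $i$ except at most one.*

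(c) *Each $x\in\mathcal M\setminus\{0\}$ is the initial point of a unit-speed $C^2$ curve $\gamma:[0,\|x\|]\to\mathcal M$ with $\|\gamma''\|\le\kappa$, $\psi(\gamma(t))\le\psi(x)$ and $\|\gamma(t)\|\le\|x\|-t/4$.*

*If $\eta\ge2^{10}\sqrt\kappa\,\delta$, then a method as in Theorem 5.1 has $\nu\ge m/4$. If $\mathcal M$ is a cone, (c) follows from (a), with $\kappa=1$.*

*Proof.* The last claim is seen by taking the segment from $x$ to $0$.

Let $\mathcal C_i=\{v\in\mathcal C:\langle v,y_i\rangle\le-\eta\}$. This set is nonempty, by (b) and by (a) applied to some $y_j$ with $j\ne i$. Let $\psi_i\le\psi$ be its support function, put $\psi_0=\psi$, and define
$$h(x)=\frac\eta8\|x\|+2\max\{0,\|x\|-3\},\qquad f_i=\frac{\psi_i+h}{4}\quad(0\le i\le m).$$
These functions are convex and $1$-Lipschitz. They vanish at $0$, are at least $-3/4$, and are positive outside $6B$. Hence they are admissible.

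For every $z$, fix $v(z)\in\mathcal C$ with $\langle v(z),z\rangle=\psi(z)$, and fix $h'(z)\in\partial h(z)$. The oracle for $f_0$ returns $f_0(z)$ and $(v(z)+h'(z))/4$. If $v(z)\in\mathcal C_i$, this answer is also valid for $f_i$, and we let the oracle for $f_i$ return it.

Suppose that $\nu<m/4$. Fix the random choices of the method and run it on $f_0$. Its queries and its output $x$ make up at most $m/2$ points $z$. By (b), for at least half of the indices $i$, all the corresponding vectors $v(z)$ lie in $\mathcal C_i$. For these indices the run on $f_i$ is the same, and $f_i(x)=f_0(x)$. Averaging over the random choices yields an index $i$ for which this happens with probability at least $1/2$.

It remains to show that a point $x\in\mathcal M$ with $f_i(x)=f_0(x)$ is not $(\varepsilon,\delta)$-critical for $f_i$.

If $\|x\|\le\eta/4$, then $y_i-x\in K(x,1)$ and $\partial_2f_i(x)\subseteq\frac14(\operatorname{conv}\mathcal C_i+\frac\eta8B)$. Therefore
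$$\chi_1(x)\ge\tfrac14\big(\eta-\tfrac\eta4-\tfrac\eta8\big)>\delta .$$

If $\|x\|>\eta/4$, put $t=\eta/(512\kappa)$, and note that $\varepsilon\le\delta^2\le\eta t/2048$. By (c),
$$f_i(\gamma(t))\le f_0(\gamma(t))\le f_i(x)-\frac{\eta t}{128}.$$
By convexity and the Lipschitz bound, every $v\in\partial_{2\varepsilon}f_i(x)$ satisfies
$$\langle v,\gamma(t)-x\rangle\le f_i(\gamma(t))-f_i(x)+4\varepsilon .$$
The vector $u=(\gamma(\varepsilon)-x)/\varepsilon$ lies in $K(x,\varepsilon)$ and differs from $(\gamma(t)-x)/t$ by at most $\kappa t$. Hence
$$\langle v,u\rangle\le-\frac\eta{128}+\frac{4\varepsilon}t+\kappa t\le-\frac\eta{256},$$
so $\chi_\varepsilon(x)>\delta$. □

*Proof of Theorem 5.1.* In each case we construct the data of Lemma 5.2 from a small parameter $\tau$, which is then chosen so that $\eta=2^{10}\sqrt\kappa\,\delta$.

(i) Let $\mathcal M\subseteq\mathbb R^{2d+2}$ be the image of
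$$\phi(w)=(w,\ \|w\|^2,\ \|w\|^2w,\ \|w\|^4),\qquad w\in\mathbb R^d .$$
It is the graph of a polynomial map, hence a variety of dimension $d$. Let $\mathcal C$ consist of the vectors $v=-\frac12(0,\|\theta\|^2,-2\theta_0\theta,\theta_0^2)$, where $(\theta,\theta_0)$ is a unit vector in $\mathbb R^d\times\mathbb R$. Then
$$\langle v,\phi(w)\rangle=-\tfrac12\|w\|^2\|\theta-\theta_0w\|^2,$$
so $\psi=0$ on $\mathcal M$.

Choose of order $\tau^{-d}$ points $w_i$ with $1/8\le\|w_i\|\le1/4$ and mutual distances at least $4\tau$. Put $y_i=\phi(w_i)$. If $\|\theta-\theta_0w_i\|<\tau\le1/4$, then $|\theta_0|\ge1/2$. This inequality can therefore hold for at most one $i$, and (b) holds with $\eta=\tau^2/128$.

For a unit vector $e$, the curve $\lambda\mapsto\phi(\lambda e)$ is the image of $\beta(\lambda)=(\lambda,\lambda^2,\lambda^3,\lambda^4)$ under a linear isometry. The curve $\beta$ has bounded curvature, and for $\lambda>0$,
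$$\langle\beta,\beta'\rangle\ge\|\beta\|^2/\lambda\ge\|\beta\|\|\beta'\|/4 .$$
Traversing it toward the origin gives (c). Since $\tau$ is of order $\sqrt\delta$, part (i) follows.

(ii) Let $\mathcal P$ be the set of orthogonal projectors of rank $r$ on $\mathbb R^M$, with the metric
$$\operatorname{dist}(P,Q)=\|P(I-Q)\|=\|P-Q\|/\sqrt2 .$$
For $G\in\mathbb R^{(M-r)\times r}$ with $\|G\|\le1$, let $P_G$ project onto the graph of $G$. Then
$$\operatorname{dist}(P_G,P_{G'})=\big\|(I+G'G'^T)^{-1/2}(G-G')(I+G^TG)^{-1/2}\big\|\ge\tfrac12\|G-G'\| .$$
By a volume comparison, for every $s>0$ the set $\mathcal P$ contains at least $(2s)^{-q}$ points with mutual distances at least $s$.

Take such points $P_i$ for $s=2\tau$. Padding with zero columns, put
$$\mathcal C=\Big\{-\frac{[\,I-P,\ 0\,]}{\sqrt M}:P\in\mathcal P\Big\},\qquad y_i=\frac{[\,P_i,\ 0\,]}{2\sqrt M}.$$
Every $X\in\mathcal M_{\le r}$ satisfies $(I-P)X=0$ for some $P\in\mathcal P$, which gives (a). The inner products in (b) equal $-\operatorname{dist}(P,P_i)^2/(2M)$, so (b) holds with $\eta=\tau^2/(2M)$. We obtain $m\ge(2^{15}M\delta)^{-q/2}$, which proves (ii).

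(iii) We use separate columns for different scales, in the manner of Assouad's embedding [1]. Take $m\ge(12\tau)^{-q}$ projectors $P_i$ with mutual distances at least $6\tau$. Put $\tau_j=2^j\tau$ for $0\le j\le J$, where $J$ is the least index with $\tau_J\ge\sqrt M$. Let $\mathcal N_j$ be a maximal $\tau_j$-separated subset of $\mathcal P$. For large $N$, reserve one block of $M$ columns for each pair $(j,Q)$ with $Q\in\mathcal N_j$. Entries not specified below are zero.

For $P\in\mathcal P$ and any choice of $Q_j\in\mathcal N_j$ with $\operatorname{dist}(P,Q_j)\le\tau_j$, form the matrix $W$ whose block $(j,Q_j)$ is $2^{-j/2}(I-P)$ for each $j$. These matrices form a compact set, and $\|W\|^2\le2M$. Their support function is nonnegative on $\mathcal M_{\le r}$, as in (ii).

Let $Y_i$ have the block
$$-2^{j/2}\,\tau\,\tau_j^{-2}\,P_i(I-Q)$$
at every position $(j,Q)$ with $2\tau_j\le\operatorname{dist}(P_i,Q)\le7\tau_j$. Its columns lie in the range of $P_i$, so $Y_i\in\mathcal M_{\le r}$. By a volume comparison, level $j$ has at most $15^{M^2}$ nonzero blocks. Each has squared norm at most $49\cdot2^{-j}$. Thus $\|Y_i\|$ is bounded in terms of $M$ alone.

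If block $(j,Q_j)$ of $Y_i$ is nonzero, then $D=\operatorname{dist}(P_i,Q_j)\ge2\tau_j$. The contribution of this block to $\langle W,Y_i\rangle$ is
$$-\tau\tau_j^{-2}\big\langle P_i(I-P),P_i(I-Q_j)\big\rangle\le-\tau\tau_j^{-2}D\big(D-\sqrt2\,\tau_j\big)\le-\tau .$$
For all $i$ except at most one, $\operatorname{dist}(P,P_i)\ge3\tau$. There is then $j\le J$ with $3\tau_j\le\operatorname{dist}(P,P_i)<6\tau_j$, and for this $j$ the block $(j,Q_j)$ of $Y_i$ is nonzero. Hence $\langle W,Y_i\rangle\le-\tau$.

After scaling all $W$ into $B$ and all $Y_i$ into $\frac12B$, conditions (a) and (b) hold, with $\eta/\tau$ depending only on $M$. This proves (iii). □

*Remark 5.3.* In (ii) and (iii), $y_i$ is a descent direction for $f_i$ in $T^B_{\mathcal M}(0)$. Yet a feasible point with $f_i(x)=f_0(x)$ satisfies $f_i(x)\ge f_i(0)$. The same lower bounds therefore apply to finding any feasible point better than the origin for these functions. In particular, the descent directions asked for in [14] cannot in general be computed with a number of oracle calls that is polynomial in the matrix size and $1/\delta$.

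## 6. Conclusion

Gradient sampling can be organized so that, for every locally Lipschitz function on a closed set, its cluster points are almost surely critical with respect to the whole Bouligand cone. On a variety of dimension $d\ge2$, the worst-case number of evaluations for convex Lipschitz functions with a minimizer at bounded distance is $\delta^{-d/2}$ up to logarithms, when $\varepsilon\le\delta^2$. For general Lipschitz functions, and for wide low-rank matrices, the exponent is determined up to an absolute additive constant when $\varepsilon$ is of order $\delta^2$. We have not closed these additive gaps, reduced the number of projections on general varieties, or tested the methods numerically.

## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

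[3] A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.*, 27:866–889, 2017.

[4] G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.*, 7:419–430, 2021.

[5] J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.*, 303:517–527, 1987.

[6] J. V. Burke, A. S. Lewis, and M. L. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.*, 15:751–779, 2005.

[7] G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[8] F. H. Clarke. *Optimization and nonsmooth analysis.* SIAM, second edition, 1990.

[9] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

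[10] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In *NeurIPS*, 2022.

[11] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[12] D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

[13] M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146:225–240, 1987.

[14] S. Hosseini and A. Uschmajew. A gradient sampling method on algebraic varieties and application to nonsmooth low-rank optimization. INS Preprint No. 1624, University of Bonn, 2016, revised 2017.

[15] K. C. Kiwiel. Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization. *SIAM J. Optim.*, 18:379–388, 2007.

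[16] E. Levin, J. Kileel, and N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Math. Program.*, 199:831–864, 2023.

[17] A. S. Nemirovski and D. B. Yudin. *Problem complexity and method efficiency in optimization.* Wiley, 1983.

[18] G. Olikier, K. A. Gallivan, and P.-A. Absil. Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. arXiv:2201.03962.

[19] G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.

[20] R. T. Rockafellar and R. J.-B. Wets. *Variational analysis.* Springer, 1998.

[21] F. J. Solis and R. J.-B. Wets. Minimization by random search techniques. *Math. Oper. Res.*, 6:19–30, 1981.

[22] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *ICML*, 2020.

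[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
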